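# Cooperative Learning from Running Products: Sublinear Delays Are the Exact Limit of Robust Push-Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust push-sum rule for distributed non-Bayesian learning when delays and link outages have no uniform bound. Outages of length $O(\log k)$ at time $k$ can overturn its beliefs infinitely often. We ask what can be learned instead from the running products, which the rule transmits only to recover lost messages. With no change to the protocol, a ratio of two of an agent's running products learns at the network-independent rate whenever delays and outages are $o(k)$. This is the exact limit. If they may last a fixed fraction of $k$, then on every graph of diameter at least three, some agent cannot identify the optimal hypothesis of a misspecified model from everything it will ever see. In that regime we also find the exact worst-case rate of the running products.

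## I. Introduction

In non-Bayesian social learning, agents combine private observations with their neighbors' opinions to select a hypothesis that explains the data of the whole network [2], [3]. On directed graphs, push-sum weights remove the influence of the topology from the learning rate [4]. Mojica-Nava, Yanguas-Rojas and Uribe [1] extended this approach to sleeping agents, delayed messages and lossy links, using the running sums of [5], [6]. Their agents broadcast a *running product* of all their past beliefs, so that one delivered message makes up for all earlier losses. The analysis requires bounded delays and a bounded number of consecutive losses.

Several works relax such bounds. For robust push-sum averaging, Olshevsky, Paschalidis and Spiridonoff [7] allow outages that grow logarithmically in time. Random failures are treated in [8] for averaging and in [9], [10] for other learning rules. Other averaging protocols tolerate arbitrary delays [11]. The closest learning result is that of Mitra, Richards and Sundaram [12], whose minimum rule allows geometrically growing gaps between communications, at rates discounted by graph distance. It requires one hypothesis to be true for every agent. The model of [1] may be misspecified, so conflicting local evidence must be weighed correctly.

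We keep the protocol of [1] and ask: *what do its running products know, and how poor can the network be before that knowledge is lost?*

*We make three contributions:*

- We give a local readout of the running products that follows the centralized log-likelihood ratio within $O(\sqrt{kL})$, where $L$ bounds the age of information up to time $k$. This raises the tolerated outages from logarithmic to all of $o(k)$.
- We prove that no readout, however complex, tolerates outages of linear length on a graph of diameter at least three.
- For linear delays and outages, we compute the exact worst-case rate of the running products, and a sharp threshold on the conflict between agents that they can resolve.

Section II presents the model and the results. Section III contains the proofs. Section IV evaluates the thresholds on four small networks, and Section V concludes.

**Notation:** The graph $\mathcal G=(V,E)$ has $n\ge2$ nodes, is strongly connected and has no self-loops. Agent $i$ has in-neighbors $\mathcal N_i^-$ and out-degree $d_i$. We set $D=\operatorname{diag}(d_i)$, and $A_{ij}=1$ if $(j,i)\in E$ and $0$ otherwise, so $\mathbf 1^\top A=\mathbf 1^\top D$. Vector inequalities and minima are entrywise, and $\mathbf e_j$ is a coordinate vector. The simple random walk $(Z_t)$ follows a uniformly chosen out-link at each step. It starts at $j$ under $\mathbb E_j$, and $R_W=\min\{t\ge0:Z_t\in W\}$.

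## II. Learning from Running Products: Problem Statement, Network Model, and Results

### A. Problem Statement

Let $\tau_i(k)=1$ if agent $i$ is awake in round $k\geq0$, and $\tau_i(k)=0$ otherwise. An awake agent observes $X^i_{k+1}\sim P^i$. All observations are independent. The agent has likelihoods $P^i_\theta$, either mass functions or densities, indexed by a finite set $\Theta$.

**Assumption 1.** The divergences $D_{KL}(P^i\|P^i_\theta)$ are finite, and $|\log(P^i_\theta/P^i_{\theta'})|\le B$ for all $i,\theta,\theta'$. The wake-ups are independent of the observations, and $\frac1k\sum_{t<k}\tau_i(t)\to a_i>0$.

The agents seek the set $\Theta^*$ of minimizers of
$$F(\theta)=\sum_{i\in V}a_iD_{KL}(P^i\|P^i_\theta).$$

**Remark 1.** The objective in [1] omits the factors $a_i$. They are needed because a sleeping agent collects no data. The same bias is known in asynchronous optimization [13]. When the $a_i$ are equal, the two objectives have the same minimizers.

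Fix $\theta_w\in\Theta^*$ and $\theta_v\notin\Theta^*$, and define
$$\ell_i(k+1)=\tau_i(k)\log\frac{P^i_{\theta_w}(X^i_{k+1})}{P^i_{\theta_v}(X^i_{k+1})},\qquad S_i(k)=\sum_{t=1}^k\ell_i(t).$$
By the strong law, $S_i(k)/k$ converges almost surely to a constant $m_i$, and $\sum_im_i=F(\theta_v)-F(\theta_w)>0$. We measure the conflict between agents by the *dissent*
$$\delta=\frac{\sum_i\max(-m_i,0)}{\sum_i\max(m_i,0)}\in[0,1).$$
A well-specified model, in which $P^i=P^i_{\theta_w}$ for every $i$, has $\delta=0$.

### B. Network Model

The agents run the following protocol.

> **Algorithm 1** (robust push-sum learning [1]).
> Start with $y_i=1$, $\mu_i$ uniform, $\phi_i^y=\rho^y_{ij}=0$ and $\phi^\mu_{i,\theta}=\rho^\mu_{ij,\theta}=1$. In round $k$, each awake agent $i$ does the following.
>
> 1. Set $\phi_i^y\leftarrow\phi_i^y+\frac{y_i}{d_i+1}$ and $\phi^\mu_{i,\theta}\leftarrow\phi^\mu_{i,\theta}\,(\mu_i^\theta)^{y_i/(d_i+1)}$. Broadcast them with a time stamp.
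> 2. For each $j\in\mathcal N_i^-$, let $(\rho^{*y}_{ij},\rho^{*\mu}_{ij})$ be the newest values received from $j$, or the initial values if none has arrived.
> 3. Compute
> $$\hat y_i=\frac{y_i}{d_i+1}+\sum_{j\in\mathcal N_i^-}(\rho^{*y}_{ij}-\rho^y_{ij}),\qquad \hat\mu_i^\theta\propto\Big[(\mu_i^\theta)^{\frac{y_i}{d_i+1}}P^i_\theta(X^i_{k+1})\prod_{j\in\mathcal N_i^-}\frac{\rho^{*\mu}_{ij,\theta}}{\rho^\mu_{ij,\theta}}\Big]^{1/\hat y_i}.$$
> 4. Replace $(y_i,\mu_i,\rho_{ij})$ by $(\hat y_i,\hat\mu_i,\rho^*_{ij})$.

Values at time $k$ are those at the start of round $k$. Delays and losses are described by integers $s_{ij}(k)$ such that $\rho_{ij}(k)=\phi_j(s_{ij}(k))$. They satisfy
$$s_{ij}(0)=0,\qquad s_{ij}(k)\le s_{ij}(k+1)\le k,$$
and stay constant while $i$ sleeps. Every such family arises from some pattern of delays and losses. A *schedule* consists of the wake-ups and these indices. The indices may depend on all observations, including future ones.

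The *staleness* $L(k)$ is the least integer $L\geq1$ with two properties:

- $t-s_{ij}(t)\le L$ on every link, for all $t\le k$;
- every agent wakes in any $L$ consecutive rounds before time $k$.

A schedule is *$\gamma$-fresh* if $\liminf_k s_{ij}(k)/k\ge\gamma$ on every link. Under Assumption 1, consecutive wake-up times of an agent have ratio tending to one. Hence a schedule is $1$-fresh exactly when $L(k)=o(k)$. In the network model of [1], [6], $L(k)$ is bounded.

The graph enters through three quantities. Let $H\geq1$ be the largest expected number of times that $(Z_t)$ crosses a link $e'$, up to and including its first crossing of a link $e$. The maximum is over $e$, $e'$ and the starting node. Put
$$T=(n+|E|)H,\qquad \beta_\gamma(W)=\min_{j\in V}\mathbb E_j\big[\gamma^{R_W}\big].$$

### C. Proposed Readout and Main Results

Assumption 1 holds throughout. We first record that the beliefs cannot tolerate even logarithmic outages.

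**Proposition 1.** *Suppose all agents are always awake and $\mathbb P(\ell_i(1)<0)>0$. There is a deterministic schedule with $L(k)\le\log k/\log(d_i+1)+O(1)$ under which, almost surely, $\mu_i^{\theta_w}(k)\le e^{-2Bk}$ for infinitely many $k$.*

The *history* of an agent consists of its observations, its variables and the messages it has received. A *readout* is any measurable function of the history so far. It does not feed back into the protocol. We propose the following one.

> **Algorithm 2** (running-product readout).
> At time $k$, agent $i$ considers the checkpoints $u=2^p(\lfloor k/2^p\rfloor-1)$, for $p=0,\dots,\lfloor\log_2k\rfloor$.
>
> 1. With $Y_u=\phi_i^y(k)-\phi_i^y(u)$, choose a checkpoint minimizing $J(u)=(k-u)+k/Y_u$.
> 2. Output the probability vector
> $$\nu_i^\theta(k)\propto\big(\phi^\mu_{i,\theta}(k)/\phi^\mu_{i,\theta}(u)\big)^{1/Y_u}.$$
>
> Here $J(u)=\infty$ if $Y_u=0$. If every $Y_u$ is zero, output the uniform vector.

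The agent stores $O(\log k)$ of its own past messages, those current at the last two multiples of each power of two. It needs no knowledge of $n$, $H$ or $L(k)$.

**Theorem 1 (Sublinear staleness suffices).** *For every schedule, every realization of the observations, every agent $i$ and every $k\ge16\,TL(k)$,*
$$\Big|\log\frac{\nu_i^{\theta_w}(k)}{\nu_i^{\theta_v}(k)}-\frac1n\sum_{j\in V}S_j(k)\Big|\le 9nBH\sqrt{T\,k\,L(k)}.\tag{1}$$
*Consequently, almost surely, every $1$-fresh schedule gives*
$$\lim_{k\to\infty}\frac1k\log\frac{\nu_i^{\theta_v}(k)}{\nu_i^{\theta_w}(k)}=-\frac1n\big(F(\theta_v)-F(\theta_w)\big).$$

The theorem is also informative when $L(k)\le L$. The error in (1) then falls below half the drift after a time linear in $L$. In contrast, the proof of Proposition 1 shows that one outage of length $L$ can overturn $\mu_i$ up to times of order $(d_i+1)^L$. If each node has equal in- and out-degree, then $H\le1+\operatorname{diam}\mathcal G$ by Lemma 3, so the constants in (1) are polynomial in $n$.

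Next we show that $o(k)$ cannot be relaxed. Let $W_h(i)$ be the set of nodes with a directed path of length at most $h$ to $i$.

**Theorem 2 (No readout tolerates linear staleness).** *Let $0<\gamma<1$ and suppose $W=W_2(i)\ne V$. There are a two-hypothesis model and a deterministic $\gamma$-fresh schedule, with all agents always awake, that have the following property. For every $\epsilon>0$ there are two choices of $(P^j)_{j\in V}$ such that:*

*(a) their unique optimal hypotheses differ, and both have dissent $\beta_\gamma(W)$;*

*(b) the two laws of the entire infinite history of agent $i$ are within $\epsilon$ in total variation.*

*If received running products are recorded only up to normalization, the same holds with $W=W_1(i)\ne V$.*

The two success probabilities of any readout therefore sum to at most $1+\epsilon$ at every time, even if the agent knows the graph and the schedule. Together, the theorems give an exact answer:

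> *On a graph of diameter at least three, readouts that learn at every agent, for all data and all $\gamma$-fresh schedules, exist if and only if $\gamma=1$.*

When the dissent is small, the running product itself still learns. Write
$$\Phi_i(k)=\log\frac{\phi^\mu_{i,\theta_w}(k)}{\phi^\mu_{i,\theta_v}(k)},\qquad\beta^*_\gamma=\min_{i\in V}\beta_\gamma(\{i\}).$$

**Theorem 3 (Exact rates under linear staleness).** *Let $0<\gamma<1$. The equation*
$$D\omega=m+A\min(\omega,\gamma\omega)\tag{2}$$
*has a unique solution, and the following hold almost surely.*

*(a) Every $\gamma$-fresh schedule satisfies $\liminf_k\Phi_i(k)/k\ge\omega_i$ for all $i$. One such schedule, independent of the observations, gives $\Phi(k)/k\to\omega$.*

*(b) If $s_{ij}(k)/k\to\gamma$ on every link, then $\Phi(k)/k\to(D-\gamma A)^{-1}m$.*

*(c) If $\delta<\beta^*_\gamma$, then $\omega>0$. For every $\delta\in(\beta^*_\gamma,1)$, there are data with dissent $\delta$ for which the limit in (b) has a negative entry.*

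Up to a scaling of rows, $(D-\gamma A)^{-1}$ is the personalized PageRank matrix with damping factor $\gamma$. Under the delays in (b), each agent's running product thus selects the minimizer of its own PageRank-weighted divergence.

Finally, the obstruction in Theorem 2 needs both misspecification and the particular inputs that Algorithm 1 feeds to the network.

**Proposition 2.** *Suppose only that all agents wake infinitely often and $s_{ij}(k)\to\infty$ on every link. Replace the likelihoods in step 3 by any positive factors, and define $\ell_j$ and $S_j$ from these factors. If $S_j(k)\to b_j\in(-\infty,\infty]$ for all $j$, then*
$$\Phi_i(k)/\phi_i^y(k)\to\frac1n\sum_jb_j.$$

In a well-specified model, each $S_j$ almost surely vanishes identically or tends to $+\infty$. The unmodified running products then learn under every such schedule. In a misspecified model, an agent can replace its likelihood by the quotient of its new and old geometric-mean likelihoods. Then $S_j$ is an empirical mean, and the running products eventually select minimizers of the unweighted objective of [1].

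## III. Convergence and Impossibility Analysis

We first represent the running products by a random walk whose route does not depend on the schedule. We then prove the three theorems in order.

### A. Robust Push-Sum as a Walk Without Overtaking

Let $x_i=y_i\log(\mu_i^{\theta_w}/\mu_i^{\theta_v})$. Taking logarithms in Algorithm 1 shows that, when $i$ wakes in round $k$,
$$\begin{aligned}\Phi_i(k+1)&=\Phi_i(k)+\frac{x_i(k)}{d_i+1},\\ x_i(k+1)&=\frac{x_i(k)}{d_i+1}+\sum_{j\in\mathcal N_i^-}\big[\Phi_j(s_{ij}(k+1))-\Phi_j(s_{ij}(k))\big]+\ell_i(k+1).\end{aligned}\tag{3}$$
The pair $(y,\phi^y)$ solves the same linear system, with one unit of input at each node at time $0$ and none later. The next lemma is a form of the local invariant of running sums in [14].

**Lemma 1.** *If $i$ wakes in round $k$, then*
$$(d_i+1)\Phi_i(k+1)=\Phi_i(k)+S_i(k)+\sum_{j\in\mathcal N_i^-}\Phi_j(s_{ij}(k)).\tag{4}$$

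*Proof.* By (3), the quantity $x_i(k)+d_i\Phi_i(k)-S_i(k)-\sum_{j\in\mathcal N_i^-}\Phi_j(s_{ij}(k))$ never changes. It is zero at time $0$. Substitute the resulting expression for $x_i(k)$ into the first line of (3). ∎

Fix a schedule, and place a token at node $j$ at time $t$. Whenever the token is at an awake node $a$, it takes a *step*, choosing uniformly between staying and entering one of the $d_a$ out-links. If it enters $(a,b)$ in round $r$, it is at $b$ at the first time $\sigma$ with $s_{ba}(\sigma)\ge r+1$, and never if no such time exists. Each step taken from $i$ adds $1/(d_i+1)$ to its *score at $i$*.

The probability of being at $i$ and the expected score at $i$ solve (3) with a unit input at $(j,t)$. Indeed, the probability of entering a given out-link of $a$ in a round equals that round's increase in the expected score at $a$. The bracket in (3) is therefore the probability of arriving through the corresponding link at time $k+1$.

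We use two properties of the token. Its successive steps form a lazy version of $(Z_t)$, and the schedule determines only their timing. Also, entering a link later never leads to an earlier arrival.

By optional stopping, the expected score at $i$ up to an integrable stopping time of the lazy walk equals the expected number of entries into any fixed out-link of $i$. The expected score up to the first entry into any given link is thus at most $H$.

Fix $i$ and times $u\le k$. Let $c_{j,t}$ be the token's expected score at $i$ in rounds $u,\dots,k-1$. By linearity,
$$\Phi_i(k)-\Phi_i(u)=\sum_{j\in V}\sum_{t=1}^kc_{j,t}\,\ell_j(t),\qquad Y_u=\sum_{j\in V}c_{j,0}.\tag{5}$$
Let $f(j,t)$ be its expected score at $i$ in all rounds before $k$. Then $f(j,t)=c_{j,t}$ for $t\ge u$, and $f(j,t)=0$ for $t\geq k$.

The following estimate is the main tool. It is similar in spirit to the discrepancy bounds for rotor walks [15].

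**Lemma 2.** *For every schedule:*

*(a) $f(j,t)$ is nonincreasing in $t$;*

*(b) if $t\le u$, then $c_{j',t'}\le c_{j,t}+H$ for all $j,j',t'$;*

*(c) if $t\le u$, then $c_{j,t}\ge\dfrac{k-u}{2TL(k)}-1$.*

*Proof.* (a) Give the same sequence of steps to two tokens placed at $j$. By induction, the token placed first takes each step no later than the other.

(b) Condition on the state at time $u$ of the token placed at $(j,t)$. If it is at a node $b$, set $\sigma=u$ and let $e$ be any link into $b$. Otherwise it is inside a link $e=(a,b)$, entered before round $u$, and we let $\sigma\le\infty$ be its arrival time. In both cases its conditional expected score in the window is $f(b,\sigma)$.

Now follow an independent token placed at $(j',t')$, starting with its first step in a round $\ge u$. Up to its first entry into $e$, it scores at most $H$ in expectation. It then reaches $b$ no earlier than $\sigma$. By (a) and the Markov property, its remaining expected score is at most $f(b,\sigma)$. Hence $c_{j',t'}\le H+f(b,\sigma)$. Averaging over the conditioning proves (b).

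(c) Write $L=L(k)$, and let $u\le t'\le k-2L$. Since all indices satisfy $s(t'+L)\ge t'$, the token is at a node at some time in $[t',t'+L]$. It therefore steps in one of the rounds $t',\dots,t'+2L-1$. So its first $r=\lfloor(k-u)/(2L)\rfloor$ steps from round $u$ onward all occur before time $k$.

Let $N$ count the entries into a fixed out-link of $i$ during these $r$ steps. From any node, the expected number of steps until the next such entry is at most $\sum_a(d_a+1)H=T$. Entry number $N+1$ of the lazy walk occurs at step $r+1$ or later. The event $\{p\le N+1\}$ is determined by the walk up to entry $p-1$. Summing the conditional expectations of the gaps between entries gives $r+1\le T(\mathbb EN+1)$. Since $c_{j,t}\ge\mathbb EN$, the claim follows. ∎

**Lemma 3.** *If each node has equal in- and out-degree, then $H\le1+\operatorname{diam}\mathcal G$.*

*Proof.* Stop the walk after it first crosses $e=(a_0,b_0)$. All out-links of a node $a$ have the same expected number of crossings $h_a$, and $h_{a_0}=1$.

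Suppose $(a,b)\in E$ and $h_a>h_b$, and let $U=\{a':h_{a'}>h_b\}$. Equally many links leave and enter $U$. Those leaving have expected count above $h_b$, and those entering have expected count at most $h_b$. The walk exits $U$ at most once more than it enters, so $h_a-h_b\le1$. Summing along a shortest path to $a_0$ proves the bound. ∎

### B. Proof of Learning Under Sublinear Staleness

*Proof of Theorem 1.* By Lemma 2(b) and (5),
$$|c_{j,t}-Y_u/n|\le H\quad(t\le u),\qquad 0\le c_{j,t}\le Y_u/n+H\quad(t>u).$$
Thus, whenever $Y_u>0$,
$$\Big|\frac{\Phi_i(k)-\Phi_i(u)}{Y_u}-\frac1n\sum_jS_j(k)\Big|\le B\sum_{j,t}\Big|\frac{c_{j,t}}{Y_u}-\frac1n\Big|\le B(k-u)+\frac{nBHk}{Y_u}\le nBH\,J(u).$$
At the selected checkpoint, the first fraction is $\log(\nu_i^{\theta_w}/\nu_i^{\theta_v})$. It remains to find one checkpoint with small $J$.

Put $L=L(k)$ and $w=2\sqrt{kLT}$, so that $4LT\le w\le k/2$. Choose $p$ with $w\le2^p<2w$. The corresponding checkpoint has $w\le k-u<4w$. Lemma 2(c) gives $Y_u\ge nw/(4LT)$. Therefore
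$$J(u)\le4w+w/n\le9\sqrt{kLT},$$
which proves (1). The limit follows from $S_j(k)/k\to m_j$ and $L(k)=o(k)$. ∎

*Proof of Proposition 1.* Let $\lambda=1/(d_i+1)\le 1/2$. Choose $\eta>0$ with $p=\mathbb P(\ell_i(1)\le-\eta)>0$, and an integer $M\geq1$ with $2^{1-M}B\le\eta/4$.

Suppose $i$ receives nothing in rounds $k-L,\dots,k-1$, where $M\le L\le k$. The token representation gives $y_i\le n$ and $|x_i(t)|\le nBt$. By (3),
$$y_i(k)\le n\lambda^L,\qquad x_i(k)\le nBk\lambda^L+\sum_{h=0}^{L-1}\lambda^h\ell_i(k-h).$$
Assume $k\le\eta\lambda^{-L}/(4nB)$. With probability $p^M$, the last $M$ inputs of $i$ are all at most $-\eta$. On that event $x_i(k)\le-\eta/2$, and hence $x_i(k)/y_i(k)\le-2Bk$.

For each large $r$, place a shortest outage satisfying these conditions just before $k=2^r$. Deliver all other messages promptly. The events above are independent, so infinitely many occur almost surely. ∎

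### C. Proof of Impossibility Under Linear Staleness

We change the data of distant agents so that stale evidence and fresh evidence cancel exactly at every delivery.

*Proof of Theorem 2.*

**Step 1: model and schedule.** Let $\Theta=\{+,-\}$ and $P^j_\pm(x)\propto e^{\pm x/2}$ on $[-1,1]$. In this proof all log-ratios are taken as $+$ over $-$, so $\ell_j(k)=X^j_k$. Let
$$g(x)=2\cos^2(\pi x)\,\mathbf 1\{|x|\le1/2\}.$$
For $z\in[-\frac12,\frac12]^n$, *data with means $z$* are data for which $P^j$ has density $g(\cdot-z_j)$. Assumption 1 holds, and $F(-)-F(+)=\sum_jz_j$.

Set $K_0=0$ and $K_r=\lceil C\gamma^{-r}\rceil$ for $r\geq1$. Take $C$ large enough that $N_r=K_{r+1}-K_r\ge2$ for all $r$. On every link, the messages sent in rounds $K_r-1$ are read one round later, and all others are lost. Then $s_{ij}(k)=s(k)=K_r$ for $K_r<k\le K_{r+1}$. This schedule is $\gamma$-fresh.

**Step 2: a hidden direction.** Let $l$ attain the minimum defining $\beta_\gamma(W)$. Then $l\notin W$. Define
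$$q_j=\frac1{d_j}\,\mathbb E_l\sum_{t<R_W}\gamma^t\,\mathbf 1\{Z_t=j\},\qquad b=(D-\gamma A)q.$$
The vector $q$ vanishes on $W$. The Markov property and telescoping give
$$b_j=\mathbf 1\{j=l\}-\mathbb E_l\big[\gamma^{R_W}\mathbf 1\{Z_{R_W}=j\}\big].$$
So the positive part of $b$ has mass $1$, and its negative part has mass $\beta_\gamma(W)<1$. For small $\eta>0$, data with means $\eta b$ and $-\eta b$ satisfy (a).

**Step 3: exact cancellation.** We construct deterministic inputs $\tilde S_j(k)=b_jk+\chi_j(k)$, with $\chi_j(0)=0$, whose response $\tilde\Phi$ under (4) satisfies
$$\tilde\Phi_j(K_r)=q_jK_r\ \text{ for all }j,r,\qquad Q^2:=\sum_{j,k}\big(\chi_j(k)-\chi_j(k-1)\big)^2<\infty.\tag{6}$$
Take $\chi_j$ affine on each interval $[K_r,K_{r+1}]$. Suppose the first identity in (6) holds at all nodes up to index $r$. Put $\lambda=1/(d_j+1)$ and $N=N_r$. Iterating (4) gives
$$\tilde\Phi_j(K_{r+1})=\lambda^Nq_jK_r+\sum_{h=1}^N\lambda^h\Big[\tilde S_j(K_{r+1}-h)+(Aq)_j\,s(K_{r+1}-h)\Big].$$
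The identity at index $r+1$ is therefore equivalent to
$$\alpha_r\,\chi_j(K_r)+\alpha_r'\,\chi_j(K_{r+1})=\zeta_r,\tag{7}$$
where $\alpha_r=\sum_{h=1}^N\lambda^hh/N$, $\ \alpha'_r=\sum_{h=1}^N\lambda^h(1-h/N)>0$, and
$$\zeta_r=q_jK_{r+1}-\lambda^Nq_jK_r-\sum_{h=1}^N\lambda^h\big[(K_{r+1}-h)\,b_j+(Aq)_j\,s(K_{r+1}-h)\big].$$
We use (7) to define $\chi_j(K_{r+1})$.

We have $\sum_{h\geq1}\lambda^h=1/d_j$ and $\lambda^{N_r}K_{r+1}\to0$. Also, $s(K_{r+1}-h)=K_r$ for $h<N$. Since $b_j=d_jq_j-\gamma(Aq)_j$, it follows that
$$\zeta_r=\frac{(Aq)_j}{d_j}\,(\gamma K_{r+1}-K_r)+O(1)=O(1).$$
Moreover, $\alpha_r\to0$ and $\alpha'_r\to1/d_j$. By (7), the values $\chi_j(K_r)$ are bounded. Hence $Q^2=O(\sum_r1/N_r)<\infty$, which proves (6).

If $q$ vanishes at $j$ and at all its in-neighbors, then $b_j=0$ and every $\zeta_r=0$. In that case $\tilde S_j\equiv0$.

**Step 4: identical histories.** Let $X$ be data with means $-\eta b$, and put
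$$\hat X^j_k=X^j_k+2\eta\big(\tilde S_j(k)-\tilde S_j(k-1)\big).$$
These values lie in $[-1,1]$ for small $\eta$. By linearity and (6), passing from $X$ to $\hat X$ changes each delivered log-ratio $\Phi_j(K_r)$ by $2\eta q_jK_r$. This change is zero for $j\in W$. The weights and time stamps do not depend on the data.

Step 3 of Algorithm 1 uses received products only through their ratios. So if an agent and all its in-neighbors lie in $W$, that agent has the same observations and beliefs under $X$ and $\hat X$. It then also sends the same messages, including their normalization.

For $W=W_2(i)$, this applies to $i$ and to all its in-neighbors, so the history of $i$ is identical under $X$ and $\hat X$. For $W=W_1(i)$, it applies to $i$, and the history is identical up to normalization of the received products.

**Step 5: close laws.** We compare $\hat X$ with data of means $\eta b$ by the Hellinger argument of Kakutani and Shepp [16], [17]. Both have independent coordinates. Their densities differ by the shifts $2\eta(\chi_j(k)-\chi_j(k-1))$.

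Since $\sqrt g$ is absolutely continuous with $\|(\sqrt g)'\|_2^2=\pi^2$,
$$\int\sqrt{g(x)g(x-h)}\,dx\ge1-\pi^2h^2/2.$$
Hellinger affinity is multiplicative, so the two product laws have affinity at least $1-2\pi^2\eta^2Q^2$. Their total variation distance is therefore at most $2\pi\eta Q$.

The history is a function of the data. By Step 4, the same bound holds for the laws of the history under means $-\eta b$ and $\eta b$. Taking $\eta$ small proves (b). ∎

### D. Proof of the Exact Worst-Case Rate

Equation (2) is a Bellman equation, and we solve it by the standard policy improvement argument [18].

*Proof of Theorem 3.*

**Step 1: the equation.** Write $\psi(z)=\min(z,\gamma z)$. For nonempty $U\subseteq V$, let $\Gamma_U$ be diagonal, with entries $\gamma$ on $U$ and $1$ elsewhere. The matrix $A\Gamma_UD^{-1}$ is irreducible and column-substochastic, with at least one column sum below one. Hence $D-A\Gamma_U$ has a nonnegative inverse. Put $\omega^U=(D-A\Gamma_U)^{-1}m$.

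Call $z$ a *supersolution* if $Dz\ge m+A\psi(z)$. Its positive set $U(z)=\{j:z_j>0\}$ is nonempty. Otherwise $\psi(z)=z$, and summing the coordinates would give $0\ge\sum_jm_j$. Since $\psi(z)=\Gamma_{U(z)}z$, every supersolution satisfies
$$z\ge\omega^{U(z)}.\tag{8}$$

Each $\omega^U$ is a supersolution, because $\psi(z)\le\Gamma_Uz$ for all $z$. Let $\omega$ be one of these vectors with least coordinate sum. By (8), $\omega=\omega^{U(\omega)}$, so $\omega$ solves (2).

Any solution $z$ equals $\omega^{U(z)}$ and satisfies $(D-A\Gamma_U)z\le m$ for every $U$. It is therefore the entrywise minimum of the vectors $\omega^U$. This proves uniqueness. By (8), it also shows that every supersolution is at least $\omega$.

**Step 2: the lower bound.** Work on the event $S(k)/k\to m$. There $\sum_jS_j(t)\ge-C_0$ for all $t$ and some $C_0\geq0$. Lemma 2(b) with $u=t$ gives $|f(j,t)-f(1,t)|\le H$. Apply (5) with $u=0$ and sum by parts. Using Lemma 2(a) and $f\le k$, we obtain
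$$\Phi_i(k)\ge\sum_{t=1}^{k-1}\big(f(1,t)-f(1,t+1)\big)\sum_jS_j(t)-nBHk\ge-(C_0+nBH)k.$$
Thus $\xi_i=\liminf_k\Phi_i(k)/k>-\infty$.

For a $\gamma$-fresh schedule, $\liminf_k\Phi_j(s_{ij}(k))/k\ge\psi(\xi_j)$. The variable $\Phi_i$ is constant between wake-ups, and consecutive wake-up times have ratio tending to one. Divide (4) by $k$ and take lower limits along those times:
$$(d_i+1)\xi_i\ge\xi_i+m_i+\sum_{j\in\mathcal N_i^-}\psi(\xi_j).$$
If one $\xi_j$ is infinite, all are, by strong connectivity. Otherwise $\xi$ is a supersolution. In both cases $\xi\ge\omega$.

**Step 3: attainment.** Let $U\ne\emptyset$ and $\Gamma=\Gamma_U$. We show that $s_{ij}(k)/k\to\Gamma_{jj}$ on every link implies $\Phi(k)/k\to\omega^U$.

Let $z=(D-A\Gamma)^{-1}\mathbf 1>0$. For some $k_0$ and all $k\ge k_0$,
$$\sum_{j\in\mathcal N_i^-}z_js_{ij}(k)\le(d_iz_i-\tfrac12)k\quad\text{for every }i.$$
Choose $C\ge2B$ such that $|\Phi_i(k)|\le Cz_ik$ for all $i$ and $k\le k_0$. This bound extends to all $k$ by induction, since at a wake-up (4) gives
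$$(d_i+1)|\Phi_i(k+1)|\le Cz_ik+Bk+C(d_iz_i-\tfrac12)k\le(d_i+1)Cz_ik.$$
The lower and upper limits $\xi,\bar\xi$ of $\Phi(k)/k$ are therefore finite. Passing to limits in (4) as before yields
$$(D-A\Gamma)\xi\ge m\ge(D-A\Gamma)\bar\xi.$$
Hence $\xi\ge\omega^U\ge\bar\xi$, as claimed.

Taking $U=V$ proves (b). To complete (a), take $U=U(\omega)$ and set $s_{ij}(k+1)=\lfloor\Gamma_{jj}k\rfloor$ whenever $i$ wakes in round $k$.

**Step 4: the threshold.** Let $G=(D-\gamma A)^{-1}$. The Neumann series and the strong Markov property give
$$G_{ij}=\frac1{d_i}\sum_{t\ge0}\gamma^t\,\mathbb P_j(Z_t=i)=G_{ii}\,\mathbb E_j\big[\gamma^{R_{\{i\}}}\big].$$
Consequently,
$$(Gm)_i\ge G_{ii}(\beta^*_\gamma-\delta)\sum_j\max(m_j,0).$$
If $\delta<\beta_\gamma^*$, then $Gm>0$. So $Gm$ solves (2), and $\omega=Gm>0$.

If $\delta>\beta^*_\gamma$, choose $i\ne j$ attaining $\beta^*_\gamma$. In the model of Section III-C, take means $m=\frac12(\mathbf e_j-\delta\mathbf e_i)$. Then $(Gm)_i=\frac12G_{ii}(\beta_\gamma^*-\delta)<0$. ∎

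*Proof of Proposition 2.* Every token takes infinitely many steps and visits $i$ infinitely often, so $\phi_i^y(k)\to\infty$. Summation by parts in (5) gives
$$\Phi_i(k)=\sum_j\sum_{t=0}^{k-1}\big(f(j,t)-f(j,t+1)\big)S_j(t).$$
The coefficients are nonnegative. Each is at most $H+1$, by Lemma 2(b) with $u=t+1$ and because one round scores less than one. For fixed $j$ they sum to $f(j,0)$, which is within $H$ of $\phi_i^y(k)/n$.

After division by $\phi_i^y(k)$, each coefficient tends to zero and each agent's total weight tends to $1/n$. The Toeplitz lemma completes the proof. ∎

## IV. Numerical Examples

We evaluate the thresholds for four agents on the star, path and cycle considered in [1], taking links in both directions, and on the directed cycle. The entries come from first-step equations for the hitting times, with no simulation. A dash means that Theorem 2 does not apply.

| Graph | Running products learn below dissent $\beta_\gamma^*$ | No readout of normalized messages handles dissent | No readout at all handles dissent |
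|---|---|---|---|
| Star | $\gamma^2/(3-2\gamma^2)$ | $\gamma$ | – |
| Path | $\gamma^3/(4-3\gamma^2)$ | $\gamma^2/(2-\gamma^2)$ | $\gamma$ |
| Cycle | $\gamma^2/(2-\gamma^2)$ | $\gamma$ | – |
| Directed cycle | $\gamma^3$ | $\gamma^2$ | $\gamma$ |

At $\gamma=0.9$, the values of $\beta_\gamma^*$ are approximately $0.587$, $0.464$, $0.681$ and $0.729$. On a directed cycle with $n\ge4$ agents, the three columns are $\gamma^{n-1}$, $\gamma^{n-2}$ and $\gamma^{n-3}$. There the dissent tolerated by the plain running product is within a factor $\gamma^2$ of that of the best possible readout.

For a concrete case, take the cycle $1\to2\to3\to4\to1$ with $m=c\,(1,0,0,-0.8)$ and $c>0$. Under every schedule with sublinear staleness, all four agents learn at rate $0.05c$ using Algorithm 2. If instead $s_{ij}(k)\sim0.9k$ on all links, then
$$\lim_k\Phi(k)/k\approx c\,(0.814,\ 0.733,\ 0.659,\ -0.206).$$
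The fourth agent's running product settles on the wrong hypothesis. The worst $0.9$-fresh schedule delivers that agent's messages promptly and delays the rest. It gives $\omega\approx c\,(0.738,\ 0.664,\ 0.598,\ -0.262)$.

## V. Conclusions

The messages of robust push-sum learning withstand far worse networks than its beliefs do. Logarithmic outages can overturn the beliefs, while a local readout of the running products keeps the network-independent rate under all sublinear delays and outages. Under linear staleness, the running products weight evidence by its position in the graph. If the diameter is at least three, no processing of an agent's history can undo this in general.

Three questions remain open. Theorem 2 does not cover unrestricted readouts on graphs of diameter at most two. Its proof uses continuous observations, and finite alphabets may behave differently under exact arithmetic. Finally, for $\gamma<1$ the largest dissent that an arbitrary readout can tolerate lies between $\beta_\gamma^*$ and $\min_i\beta_\gamma(W_2(i))$, and we have not determined its exact value.
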